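# Almost All Lag Systems Recognize Only Regular Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a typical Lag system is not computationally universal. Fix the context length and a bound on the output length, and choose the rules at random over $q$ symbols, with any positive fraction of them emitting more than one symbol. With probability tending to $1$ as $q\to\infty$, every finite set of halting strings defines a regular set of halting inputs. Moreover, the infinite text generated from each input is morphic, so every property of it that a finite automaton can monitor is decidable. These conclusions hold for all inputs simultaneously, and require only polylogarithmic independence among the rules. The proof shows that every string either is periodic away from its ends or grows exponentially, which prevents distant parts of the memory from interacting. Thus multi-symbol output, which is necessary for extended autoregressive decoding to be universal, rules out universality for a generic model. A suitable system prompt of constant length restores it when the rules are fully independent.

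## 1 Introduction

Schuurmans, Dai and Zanini (2024) observed that a deterministic language model under extended autoregressive decoding is a Lag system (Wang, 1963). They constructed a universal Lag system with 2027 rules and prompted a trained model to execute it. Sixteen of these rules emit two symbols, and some such rules are necessary, since otherwise the memory cannot grow. They also conjectured that a randomly initialized language model is already universal. Lewandowski, Machado and Schuurmans (2026) supported this conjecture by learning codebooks for untrained networks, and concluded that universality is intrinsic to the decoding process.

The contribution of the decoding process can be isolated by giving it a model with no structure at all. We therefore ask: *what can a typical Lag system compute, if the input and the halting convention are chosen after seeing its rules?* It is easy to see that a random table is unlikely to contain a given universal rule set. This does not answer the question, since a simulation might use arbitrarily long encodings and any number of rules.

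We prove that a typical Lag system recognizes only regular languages. The argument has a deterministic part and a probabilistic part. After Section 2 defines the random model, Section 3 introduces *dispersive* Lag systems and shows that they have regular halting sets and generate morphic text. Section 4 proves two local facts about random rules: departures from periodicity cannot be repaired, and each such departure is surrounded by many distinct contexts. The second fact is the main step, and rests on counting pairs of permutations that almost commute. Section 5 combines these facts to show that almost every Lag system is dispersive. Finally, Section 6 shows that a system prompt reverses the conclusion.

## 2 Lag systems

Fix $N,K\ge2$ and an alphabet $\Sigma$ of size $q$. An *$(N,K)$-Lag system* is a map $L:\Sigma^N\to\Sigma\cup\dots\cup\Sigma^K$. The elements of $\Sigma^N$ are *contexts*, and a context $c$ is *expanding* if $|L(c)|\ge2$. A *factor* is a contiguous substring, and the contexts of a string are its factors of length $N$, in order. Define
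$$F(x_1\dots x_n)=L(x_1\dots x_N)\,L(x_2\dots x_{N+1})\cdots L(x_{n-N+1}\dots x_n),$$
which is empty if $n<N$. Then $|F(x)|\ge|x|-N+1$. An occurrence of $x$ in $z$ gives an occurrence of $F(x)$ in $F(z)$, and disjoint occurrences remain disjoint. If $|x|\ge N$, the number of symbols on either side of the occurrence does not decrease.

Given an input $w$ with $|w|\ge N$, the system slides a window along the text and appends the output for each context to the end. The resulting infinite string $s$, the *transcript*, is determined by
$$s=w\,F(s). \tag{1}$$
This is extended autoregressive decoding of the model $L$.

For a finite set $H$ of nonempty strings, let $\mathrm{Halt}(L,H)$ be the set of inputs whose transcript contains a member of $H$. This covers halt symbols and longer stop sequences. It also covers partial systems that halt when no rule matches, by placing the unmatched contexts in $H$.

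We now specify the random model. Fix $0<p\le1$, and let $\mu$ be a distribution on $\{1,\dots,K\}$ with $\mu(1)\le1-p$; it may depend on $q$. Set
$$\delta=\frac1{16K(N+2)(N+K+3)},$$
and let $J$ be an integer with $(\ln q)^6\le J\le q^\delta$. In a *random Lag system*,
$$\Pr[L(c)=y]=\mu(|y|)\,q^{-|y|},$$
and any $J$ of the values $L(c)$ are independent.

A fully independent table qualifies with $J=\lfloor q^\delta\rfloor$. Much smaller models also qualify. If $q$ is a power of two and $\mu$ is fixed and dyadic, a random polynomial of degree less than $J=\lceil(\ln q)^6\rceil$ over a suitable finite field gives an example described by $O(\log^7q)$ bits.

Throughout the probabilistic arguments, $q$ is sufficiently large and implied constants depend only on $N,K,p$.

## 3 Dispersive Lag systems

A *cycle* $C$ is a nonempty, cyclically ordered sequence of distinct symbols. A *$C$-string* is a factor of $\cdots CCC\cdots$, and the *contexts of $C$* are the $|C|$ such strings of length $N$. Write $C\to C'$ if no context of $C$ is expanding and $F$ maps $C$-strings to $C'$-strings. In that case $|C'|$ divides $|C|$.

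A possibly empty family $\mathcal Q$ of cycles is *closed* if every $C\in\mathcal Q$ satisfies $C\to C'$ for some $C'\in\mathcal Q$. Given such a family, call a string *quiet* if it is empty or is a $C$-string for some $C\in\mathcal Q$. Factors and $F$-images of quiet strings are quiet.

Suppose the cycles in $\mathcal Q$ have length at most $\ell$, as is always true for $\ell=q$. A quiet string longer than $\ell$ determines its cycle. Hence two quiet strings that overlap in more than $\ell$ symbols have a quiet union, and every non-quiet string has a non-quiet factor of length at most $\ell+2$.

Let $\mathrm{trim}_m(z)$ be $z$ with $m$ symbols removed from each end, or the empty string if $|z|\le2m$. Call $z$ *$m$-active* if $\mathrm{trim}_m(z)$ is not quiet. Any string with an $m$-active factor is $m$-active.

We call $L$ **dispersive** if there are a closed family $\mathcal Q$ and integers $M,T\ge1$ with the following property: for every $M$-active string $z$, there is a time $1\le t(z)\le T$ such that $F^{t(z)}(z)$ contains two disjoint $M$-active factors. For the rest of this section, $L$ is dispersive.

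**Lemma 1.** *If $z$ is $M$-active, then $|F^t(z)|\ge2^{\lfloor t/T\rfloor}$ for all $t\ge0$.*

*Proof:* For $t<t(z)$ the string is nonempty, because a later iterate is. For $t\ge t(z)$, apply induction to the two factors of $F^{t(z)}(z)$. ∎

Strings that are not active can be described by a single counter. Put $\Pi=N\cdot q!$ and fix a margin $B$. A string of length at least $2B+\Pi$ that is not $B$-active has a unique form $xP^ny$, where $P$ is quiet and
$$|x|=B,\qquad |P|=\Pi,\qquad B\le|y|<B+\Pi,\qquad n\ge1.$$
Call $(x,P,y)$ its *type* and $n$ its *exponent*. Shorter strings are assigned exponent $0$. There are finitely many types, and changing $n$ to another positive value never makes the string $B$-active.

Let $P^-$ consist of the first $N-1$ symbols of $P$. For arbitrary strings $x,y$,
$$F(xP^ny)=F(xP^-)\,P_1^{\,n-1}\,F(Py), \tag{2}$$
where $P_1=F(PP^-)$ is again quiet of length $\Pi$.

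### 3.1 Halting sets

**Theorem 2.** *If $L$ is dispersive, then $\mathrm{Halt}(L,H)$ is regular for every finite $H$.*

*Proof:* It suffices to treat $H=\{u\}$. Let $A$ be the set of strings $z$ such that $u$ occurs in $F^t(z)$ for some $t\ge0$. For an input $w$, put $w_1=wF(w)$ and $w_2=wF(w_1)$. Both are prefixes of its transcript $s$.

***Claim 1*** $A$ is regular.

***Claim 2*** For all sufficiently long $w$, the string $u$ occurs in $s$ if and only if $w_2\in A$.

These claims imply the theorem. Indeed, $w_2=w\,F(w)\,m\,F^2(w)$, where $m$ depends only on a bounded prefix and suffix of $w$. Since $F$ is computed by a finite transducer, a finite automaton reading $w$ can track the state transformations that these four strings induce on an automaton for $A$.

***Proof of Claim 1:*** Fix an occurrence $u_0$ of $u$ in $F^t(z)$. For $i<t$, let $u_{i+1}$ be the shortest factor of $F^{t-i-1}(z)$ whose image covers $u_i$. By minimality:

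- $u_i$ is obtained from $F(u_{i+1})$ by deleting fewer than $K$ symbols at each end;
- $F(\mathrm{trim}_1u_{i+1})$ is a factor of $\mathrm{trim}_1u_i$;
- $|u_{i+1}|\le|u_i|+N-1$.

In particular, $F^i(\mathrm{trim}_1u_i)$ is a factor of $u$. If $u_i$ is $(M+1)$-active, Lemma 1 gives $2^{\lfloor i/T\rfloor}\le|u|$, which bounds $i$ and therefore $|u_i|$. So there is a margin $B$, depending only on $L$ and $u$, for which no $u_i$ is $B$-active.

For strings that are not $B$-active, write $z\Rightarrow z'$ if $z'$ is obtained from $F(z)$ by deleting fewer than $K$ symbols at each end. Then $A=\Sigma^*E\Sigma^*$, where $E=\{z:z\Rightarrow^*u\}$. It remains to show that, for each type, the set of exponents occurring in $E$ is ultimately periodic.

By (2), there are $n_0>|u|$ and $\Delta\ge1$ such that every step $xP^ny\Rightarrow x'P'^{\,n'}y'$ with $n\ge n_0$ has two properties. First, $|n'-n|\le\Delta$. Second, the powers $P'^{\,n'}$ and $P_1^{\,n-1}$ overlap in at least $\Pi$ symbols. Duplicating $\Pi$ consecutive symbols of the overlap raises both exponents by one. Thus the step remains valid when $n$ and $n'$ are raised by the same amount.

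Let $S$ be the number of types, and take a path to $u$ from a string of exponent $n>n_0+(S+1)\Delta$. For $i=0,\dots,S$, mark the first string on the path with exponent at most $n-i\Delta$. The marked exponents strictly decrease, and all exponents up to the last mark exceed $n_0$. Two marked strings have the same type, and between them the exponent falls by some $e\le(S+1)\Delta$. Repeating this part of the path gives a path to $u$ from exponent $n+ke$, for every $k\ge0$. Above a threshold, the set of exponents is therefore closed under adding $((S+1)\Delta)!$, so it is ultimately periodic.

***Proof of Claim 2:*** By (1), each $F^t(s)$ is a suffix of $s$, with prefix $F^t(w_2)$. This proves the "if" direction. For the converse we consider two cases.

***Case 1: $w_1$ is $M$-active.*** Lemma 1 and the bound $|F^t(w_1)|\ge|w_1|-(N-1)t$ show that, for long $w$, we have $|F^t(w_1)|\ge|u|$ for every $t$. The occurrence of $F^t(w_2)$ starts where $F^t(s)$ starts, and it ends with the prefix $F^{t+1}(w_1)$ of $F^{t+1}(s)$. So every occurrence of $u$ lies within some $F^t(w_2)$.

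***Case 2: $w_1$ is not $M$-active.*** Then $s_{M+1}\dots s_k$ is quiet for $k=|w_1|-M$. Suppose it is quiet for some $k\ge|w_1|-M$. Its image is a quiet factor of $s$ that starts between positions $|w|+M+1$ and $|w|+KM+1$, and ends at or after position $|w|+k-N+1>k$. The two factors overlap in at least $|F(w)|-(K+1)M>q$ symbols, so their union is quiet. By induction, $s_{M+1}s_{M+2}\dots$ has period at most $q$. If $u$ occurs in $s$, it therefore occurs in $w$. ∎

If only generated symbols are allowed to trigger halting, the same proof applies with $F(w_2)$ in place of $w_2$.

### 3.2 Transcripts

A more elaborate observer might still hope to extract a computation from the transcript. An infinite string is *morphic* if it equals $g(\lim_t h^t(a))$, where $g$ and $h$ are morphisms on a finite alphabet and $h(a)$ begins with the letter $a$. Given $g,h,a$ and a Büchi automaton, it is decidable whether the automaton accepts this string (Carton and Thomas, 2002).

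**Theorem 3.** *If $L$ is dispersive, every transcript is morphic, and a morphic description is computable from the input.*

*Proof:* If $s$ has no $M$-active factor, it is ultimately periodic. For long inputs, either $w_1$ is $M$-active or Case 2 above gives the periodic description explicitly. Descriptions for the finitely many short inputs can be stored in a table. We may therefore assume that an $M$-active factor of $s$ is known.

*Walls.* Call an $M$-active string a *seed* if no proper factor is $M$-active. Seeds are not quiet and have length at most $2M+q+2$. A *wall* is a string $F^i(z)$, where $z$ is a seed and $0\le i<t(z)$. There are finitely many walls, and the image of each contains another. For each wall $\omega$, fix one occurrence of a wall in $F(\omega)$ as its *successor*.

Starting from a seed in $s$ and taking successors gives occurrences $\omega_0,\omega_1,\dots$ in $s$. The offset from $\omega_t$ to $\omega_{t+1}$ is at least $|w|$ plus the number of expanding contexts starting before $\omega_t$. This number tends to infinity, since otherwise the iterates of the seed would eventually shrink, contrary to Lemma 1. After discarding a computable number of initial terms, we may assume the $\omega_t$ are disjoint.

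*Blocks.* A *block* is a triple $(\omega,z,\omega')$ in which $\omega,\omega'$ are walls and $z$ is not $M$-active. It *spells* $\omega z$. Any string between two walls can be cut into blocks by repeatedly marking the earliest-ending seed to the right of the previous marks.

For a block $\beta=(\omega,z,\omega')$, obtain $h(\beta)$ by cutting the part of $F(\omega z\omega')$ between the two successors. Let $Z$ be the sequence of blocks obtained by cutting between $\omega_0$ and $\omega_1$. Then $h^t(Z)$ spells $s$ from the start of $\omega_t$ up to the start of $\omega_{t+1}$. Add a letter $a$ that spells the part of $s$ before $\omega_0$, and put $h(a)=aZ$. Now $\lim_t h^t(a)$ spells $s$, but the alphabet of blocks may be infinite.

*A finite alphabet.* Define the type and exponent of a block using margin $M$, including its two walls in the type. Apply (2) to a block of large exponent $n$. No seed lies inside the quiet power, so all marks are within bounded distance of the ends and do not depend on $n$. By the duplication argument of Claim 1, for $n\ge n_1$ we have
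$$h(\beta)=\alpha\,\beta'\,\alpha',$$
where the block sequences $\alpha,\alpha'$, the type of $\beta'$, and the change of exponent depend only on the type of $\beta$. Call such a block *large*, and call $\beta'$ its *heir*. Increase $n_1$ so that no block in any $\alpha$ or $\alpha'$ is large.

Every block that occurs is reached by a chain of heirs from a finite set: the blocks of $Z$, the blocks that are not large, and the blocks in the images of the latter. A chain either ends, or repeats a block, or stays large forever with ultimately periodic types and a positive gain in exponent per period. We can decide which by following it until it ends or a type repeats. The first two cases contribute finitely many blocks.

In the third case, the tail of the chain consists of blocks $\beta_{i,k}$, for $0\le i<\ell$ and $k\ge0$, which spell strings $a_iQ_i^kb_i$ and satisfy
$$h(\beta_{i,k})=\alpha_i\,\beta_{i+1,k}\,\alpha_i',\qquad \beta_{\ell,k}=\beta_{0,k+1}.$$
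Represent $\beta_{i,k}$ by the string of new letters $[a_i][Q_i]^k[b_i]$. With indices modulo $\ell$, set
$$h[a_i]=\alpha_i[a_{i+1}],\qquad h[Q_i]=[Q_{i+1}],\qquad h[b_i]=[b_{i+1}]\alpha_i',$$
and append one extra $[Q_0]$ to $h[a_{\ell-1}]$. This spells the same transcript over a finite alphabet. ∎

## 4 Local behaviour of a random Lag system

Now let $L$ be random. Put
$$\theta=1-\tfrac p2,\qquad R_0=\lceil(2N/p)\ln q\rceil,\qquad R=R_0+N.$$
Let $\pi(j)$ be the number of partitions of $j$. We use the classical bound $\pi(j)=\exp(O(\sqrt j))$.

### 4.1 Periodic strings

A *lasso* consists of pairwise disjoint cycles with $C_1\to\dots\to C_m\to C_i$ for some $i\le m$. Its *size* is its total number of symbols. From now on, $\mathcal Q$ is the family of first cycles of lassos of size at most $R$. This family is closed.

**Lemma 4.** *The expected number of lassos of size $j\le J$ is at most $j\pi(j)(1-p)^j$. With probability $1-O(1/J)$, no lasso has size in $(R,J]$, and at most $J/2$ contexts are quiet.*

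*Proof:* The cycle lengths in a lasso are nonincreasing, so there are at most $j\pi(j)$ choices for the lengths and the index $i$. There are at most $q^n/n$ cycles $C$ of length $n$. If $C\to C'$, one output on $C$ determines the others, so this event has probability at most $n((1-p)/q)^n$. Multiplying over the cycles gives the first assertion.

The sum of this bound over $j>R$ is $O(\exp(-pR/2))=O(q^{-N})$. The expected number of quiet contexts is at most $\sum_jj^2\pi(j)(1-p)^j=O(1)$. Markov's inequality completes the proof. ∎

### 4.2 Defects cannot be repaired

**Lemma 5.** *With probability $1-O(1/J)$, no $R$-active string has a quiet image under $F$.*

*Proof:* Fix a potential lasso of size $j\le R$ with first cycle $C$. Let $D$ be the set of its $j$ contexts, and condition on outputs for $D$ that make it a lasso. Since $2R\le J$, any $R_0$ further rules retain their joint distribution.

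Call $x$ *admissible* if $F(x)$ is a $C$-string. Suppose $x$ has $k\le R_0$ distinct contexts outside $D$. Fix the first symbol of $F(x)$ and reveal the outputs from left to right. Each new output must be a $C$-string with a prescribed first symbol, which has probability at most
$$\mu(1)/q+(1-\mu(1))/q^2\le\theta/q.$$
Thus $x$ is admissible with probability at most $j(\theta/q)^k$. Requiring in addition that one of the $k$ contexts be expanding multiplies this bound by at most $2k/q$.

A *run* is a sequence of consecutive contexts that are distinct and lie outside $D$. The probability that some admissible string contains a run of length $R_0$ is at most
$$q^{R_0+N-1}\,j(\theta/q)^{R_0}\le j/q.$$

A *link* is a string with contexts $c_0,\dots,c_{k+1}$, where $1\le k<R_0$, the contexts $c_1,\dots,c_k$ form a run, and $c_0,c_{k+1}\in D\cup\{c_1,\dots,c_k\}$. Let $x_i$ be the first symbol of $c_i$. There are at most $(k+j)^2$ ways to specify $c_0$ and $c_{k+1}$, each by an element of $D$ or an index in the run. These choices and $x_1,\dots,x_k$ determine the link, since an equation $c_{k+1}=c_i$ determines the remaining symbols one at a time.

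Call a link *exceptional* if two of $x_1,\dots,x_k$ coincide, or one of them belongs to the lasso, or one of $c_1,\dots,c_k$ is expanding. At most $k(k+j)q^{k-1}$ choices of symbols satisfy one of the first two conditions. So an admissible exceptional link exists with probability at most
$$\sum_{k<R_0}(k+j)^2\,j\theta^k\,\frac{k(k+j)+2k}{q}=O(R^6/q).$$
The expected number of lassos of size at most $R$ is $O(1)$. We may therefore assume that neither of these two events occurs for any such lasso, and that the conclusion of Lemma 4 holds.

Consider an admissible link. The context $c_0$ contains $x_1$, so $c_0\notin D$ and $c_0=c_i$ for some $1\le i\le k$. Then $x_{i+1}=x_1$, which forces $i=k$. Now $c_{k+1}$ starts with $x_1$, so
$$c_0=c_k,\qquad c_{k+1}=c_1. \tag{3}$$
The link is therefore a $C_0$-string for the cycle $C_0=(x_1\dots x_k)$. This cycle is disjoint from the lasso and satisfies $C_0\to C$. Prepending it gives a lasso of size at most $2R\le J$, hence of size at most $R$. So $C_0\in\mathcal Q$.

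Finally, let $x$ be any admissible string, with contexts $c_1,\dots,c_n$. Call $c_i$ *interior* if $R_0<i\le n-R_0$. The string spanned by the interior contexts contains $\mathrm{trim}_R(x)$, and we show that it is quiet.

If all interior contexts lie in $D$, they belong to one cycle, because consecutive contexts overlap and the cycles are disjoint. Otherwise take a maximal run $c_a,\dots,c_b$ that includes an interior position. Its length is less than $R_0$, so it extends to a link and consists of the contexts of some $C_0\in\mathcal Q$.

By (3), $c_{b+1}=c_a$. Thus $c_{a+1},\dots,c_{b+1}$ is a run that cannot be extended to the left. If it still includes an interior position, its maximal extension $c_{a+1},\dots,c_{b'}$ satisfies $c_{b'}=c_a$ by (3), so $b'=b+1$. We can therefore slide the maximal run to the right across all interior positions, and symmetrically to the left. Every interior context belongs to $C_0$, as required. ∎

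### 4.3 Defects multiply

The *diagram* of a string $z$ has rows $z,F(z),F^2(z),\dots$, numbered from $0$. Positions in these rows are *cells*. The context of a cell consists of the $N$ symbols starting there, if they exist, and its *children* are the cells produced from that context. We measure distance in the graph that joins each cell to its children and to its neighbours in its row. A cell is *complete* if it has a parent, a left neighbour and a context. Put
$$\eta=\frac{p}{12\ln q},\qquad r=R+1+N\lceil2(\ln q)/\eta\rceil=O(\log^2q).$$

**Lemma 6.** *With probability $1-O(1/J)$, the following holds for every cell $o$ of every diagram. If the cells within distance $r$ of $o$ are complete and carry at most $J$ distinct contexts, then the $R+2$ symbols starting at $o$ form a quiet string.*

The idea is to view "move right" and "move to the child" as maps on symbols. At a suitable radius, these maps are close to commuting permutations. There are too few such pairs to offset the probability that nearly all the rules involved are non-expanding.

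*Proof:* Let $D_k$ be the set of contexts of cells within distance $k$ of $o$. There is a $k$ with $R+1\le k\le r-N$ and
$$|D_{k+N}|\le(1+\eta)|D_k|,$$
since otherwise $|D_r|\ge(1+\eta)^{2(\ln q)/\eta}\ge q>J$.

Write $D'=D_k$ and $D=D_{k+N}$, and let $V'\subseteq V$ be their sets of first symbols. Call the cells within distance $k$ of $o$ *inner*. Every context in $D'$, and its output, uses only symbols of $V$. Define
$$v=|V|,\qquad b=|D|-|D'|,\qquad d=|D|-v+|\{c\in D:c\text{ is expanding}\}|.$$
Then $v\le J$, $|V\setminus V'|\le b$, and $b\le\eta(v+d)$. Put $a=4K(N+2)(b+d)$.

***Claim 1*** There are permutations $\sigma,\tau$ of $V$ and a set $X\subseteq V$ with $|X|\le a$ such that, for every $x\in V\setminus X$,
$$(x,\sigma x,\dots,\sigma^{N-1}x)\in D',\qquad L(x,\sigma x,\dots,\sigma^{N-1}x)=\tau x,\qquad \sigma\tau x=\tau\sigma x. \tag{4}$$
Moreover, $D'$ contains at most $a$ other contexts.

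***Claim 2*** With probability $1-O(q^{-1/2})$, we have $b=d=0$ for every choice of diagram, $o$ and $k$ as above.

These claims imply the lemma. If $b=d=0$, then $X$ is empty, so $\tau$ permutes the cycles of $\sigma$, with $C\to\tau C$. Each cycle of $\sigma$ then starts a lasso of size at most $J$, and lies in $\mathcal Q$ by Lemma 4. The $R+2$ cells starting at $o$ are inner, so their symbols follow one of these cycles.

***Proof of Claim 1:*** Call a context in $D$ *plain* if it is not expanding and no other context in $D$ has the same first symbol. At most $2d$ contexts are not plain. If $x$ starts a plain context, denote that context by $c(x)$, its second symbol by $\sigma_0x$, and its output by $\tau_0x$.

Inner cells have left neighbours and parents. Hence each symbol of $V'$ is the second symbol of a context in $D$, and also occurs in the output of a context in $D$. In either role, the contexts that are not plain account for at most $2Kd$ symbols. So each of $\sigma_0$ and $\tau_0$ takes at least $v-b-2Kd$ distinct values in $V$. Choose one preimage of each such value, and extend the resulting partial injections to permutations $\sigma$ and $\tau$ of $V$.

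Call $x$ *good* if $x\in V'$, it starts a plain context, $\sigma x=\sigma_0x$, and $\tau x=\tau_0x$. The number of symbols of $V$ that are not good is at most
$$b+2(b+2Kd)\le4K(b+d).$$
Let $X$ consist of those $x$ for which one of $x,\sigma x,\dots,\sigma^{N-1}x,\tau x$ is not good. Then $|X|\le4K(N+1)(b+d)$, so $|X|+2d\le a$.

Suppose $y$ and $\sigma y$ are good. An inner cell with symbol $y$ has context $c(y)$, and its right neighbour has context $c(\sigma y)$. Deleting the first symbol of $c(y)$ therefore gives a prefix of $c(\sigma y)$. Iterating this observation proves the first two assertions in (4).

For the third, take an inner cell with symbol $x\notin X$. This cell and its right neighbour have one child each. The two children are adjacent, and carry $\tau x$ and $\tau\sigma x$. The first child has context $c(\tau x)$, whose second symbol is $\sigma\tau x$. Hence $\sigma\tau x=\tau\sigma x$.

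Every remaining context in $D'$ is either not plain or equal to $c(x)$ for some $x\in X$. There are at most $|X|+2d\le a$ of these.

***Proof of Claim 2:*** Fix $(v,b,d)$. A *witness* consists of $V,X,\sigma,\tau$ and the list of remaining contexts of $D'$ with their outputs. It prescribes all the rules on $D'$, and makes no reference to the diagram. We take a union bound over witnesses.

There are at most $q^v/v!$ choices for $V$ and $(v+1)^a$ for $X$. The commutator $\gamma=\tau^{-1}\sigma^{-1}\tau\sigma$ fixes every point outside $X$, so there are at most $(v+1)^a$ choices for $\gamma$. Given $\gamma$ and $\sigma$, the solutions $\tau$ of $\tau^{-1}\sigma^{-1}\tau=\gamma\sigma^{-1}$, if any, form a coset of the centralizer of $\sigma$. Centralizer sizes sum to $v!$ on each of the $\pi(v)$ conjugacy classes. So each $\gamma$ allows at most $v!\,\pi(v)$ pairs $(\sigma,\tau)$. The remaining rules use only symbols of $V$, and can be listed in at most $(v+1)^{(N+K)a}$ ways. The number of witnesses is therefore at most
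$$q^v\,\pi(v)\,(v+1)^{(N+K+2)a}.$$

A witness prescribes at most $J$ rules. At least $v-a$ of them are non-expanding, and their total output length is at least
$$|D'|+|\{c\in D':c\text{ is expanding}\}|\ge v+d-2b.$$
Since $\mu(1)\le\theta$ and $\theta\ge\frac12$, the probability that $L$ has these rules is at most $2^a\theta^vq^{-v-d+2b}$.

We have $v+1\le q^{2\delta}$ and $(N+K+3)a=(b+d)/(4\delta)$. The expected number of witnesses realized by $L$ is thus at most
$$\pi(v)\,\theta^v\,(v+1)^{(N+K+3)a}\,q^{2b-d}\le\pi(v)\,\theta^v\,q^{3b-d/2}.$$
The choice of $\eta$ gives $q^{3b}\le\exp(p(v+d)/4)$. Since $\theta\le\exp(-p/2)$, the expectation is at most
$$\pi(v)\,\exp(-pv/4)\,(2/\sqrt q)^{d}. \tag{5}$$

The sum of (5) over all $v$, all $d\ge1$ and all $b\le v+d$ is $O(q^{-1/2})$. If $d=0$ and $b\ge1$, then $v\ge1/\eta$, and these terms sum to
$$O\big(\exp(-p/(8\eta))\big)=O(q^{-3/2}).$$
This proves Claim 2 and the lemma. ∎

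## 5 Almost every Lag system is dispersive

**Theorem 7.** *With probability $1-O(1/J)$, a random Lag system is dispersive, with $M=O(\log^3q)$ and $T=O(\log^2q)$. Consequently, all of its halting sets are regular and all of its transcripts are effectively morphic.*

*Proof:* Assume the conclusions of Lemmas 4–6, and put
$$T=2r+1,\qquad M=(r+1)R+(2r+3)N.$$
If a string $y$ is $(m+R)$-active, then $F(y)$ is $m$-active. Indeed, $F(\mathrm{trim}_my)$ is not quiet by Lemma 5, and it has at least $m$ symbols on each side in $F(y)$.

Let $z$ be $M$-active and put $x=\mathrm{trim}_{(2r+3)N}(z)$. Then $x$ is $(r+1)R$-active, so $F^{r+1}(x)$ is not quiet. It has a non-quiet factor of length at most $R+2$. Let $o$ be the first cell of this factor in the diagram of $z$.

The cells within distance $r$ of $o$ lie in rows $1,\dots,T$. One step in the graph moves the ancestor in row $0$ by at most one position, so their ancestors have at least $(2r+3)N-r$ cells on each side. Passing to a child does not decrease the number of cells on the left, and decreases the number on the right by at most $N-1$. All these cells are therefore complete.

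By Lemma 6 they carry more than $J$ distinct contexts, and by Lemma 4 more than $J/2$ of these are not quiet. Some row $F^t(z)$, with $1\le t\le T$, thus has more than $J/(2T)$ positions that start a non-quiet context. Since $J\ge(\ln q)^6$, this number exceeds $4M+N$. Take the $(M+1)$st and the $(3M+N+1)$st of these contexts, and extend each by $M$ symbols on both sides. These are two disjoint $M$-active factors.

The remaining assertions follow from Theorems 2 and 3. ∎

To rule out universality, we use a generous definition, in the spirit of Delvenne, Kůrka and Blondel (2006). Call $L$ *universal with a finite-state observer* if there is an algorithm that converts any Turing machine into an input $w$ and a Büchi automaton, such that the machine halts exactly when the automaton accepts the transcript of $w$. This includes every $L$ that contains a renamed copy of the universal rule set of Schuurmans et al. (2024).

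**Corollary 8.** *A random Lag system is universal with a finite-state observer with probability $O(1/J)$. In particular, only an $O(q^{-\delta})$ fraction of all $(N,K)$-Lag systems over $q$ symbols are universal in this sense, or have any non-regular halting set.*

*Proof:* For a dispersive system, acceptance is decidable by Theorem 3 and Carton and Thomas (2002). The uniform distribution on $(N,K)$-Lag systems has independent rules and $\mu(1)\le\frac12$, so Theorem 7 applies with $J=\lfloor q^\delta\rfloor$. ∎

One might hope for a simpler explanation, namely that every sufficiently long string grows. We can compute exactly how often this happens. Say that $z$ *dies* if $F^t(z)$ is empty for some $t$.

**Proposition 9.** *Let $\mu$ be fixed, with $\rho=\mu(1)<1$. The probability that only finitely many strings die tends to $\prod_{j\ge1}(1-\rho^j)$.*

*Proof:* Quiet strings die, while $M$-active strings of a dispersive system grow. By Theorem 7, it suffices to find the limiting probability that $\mathcal Q$ is empty.

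A *torus* is a nonempty set of symbols with commuting permutations $\sigma,\tau$ that together act transitively and satisfy $L(x,\sigma x,\dots,\sigma^{N-1}x)=\tau x$. The loop of a lasso is a torus, and the $\sigma$-cycles of a torus form a lasso. So $\mathcal Q$ is empty exactly when no torus has size at most $R$.

Let $a_j$ count the transitive commuting pairs of permutations of $j$ points. For $j\le R$, the expected number of tori of size $j$ is $\binom qja_j(\rho/q)^j$. This is at most $\lambda_j=a_j\rho^j/j!$, and converges to $\lambda_j$ for fixed $j$. There are $j!\,\pi(j)$ commuting pairs in all, so the exponential formula gives
$$\exp\Big(\sum_{j\ge1}\lambda_j\Big)=\sum_{j\ge0}\pi(j)\rho^j=\prod_{j\ge1}(1-\rho^j)^{-1}.$$

If two distinct tori intersect, some common symbol starts different contexts in them. Otherwise their intersection would be invariant under both permutations, and they would coincide. A tuple of distinct tori with an intersection therefore has more contexts than symbols, so such tuples contribute $O(1/q)$ to each fixed factorial moment. It follows that the numbers of tori of any fixed sizes converge to independent Poisson variables with means $\lambda_j$. Since $\sum_j\lambda_j<\infty$, large sizes are uniformly negligible, and the limit is $\exp(-\sum_j\lambda_j)$. ∎

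When half the contexts are expanding, the limit is about $0.289$. Most such systems thus have arbitrarily long periodic strings that never expand, and Theorem 7 shows that these strings cannot be used to build a computer.

## 6 Restoring universality with a system prompt

A model that reads $m+2$ symbols defines one Lag system $L_S$ for each system prompt $S\in\Sigma^m$, where $L_S(x_1x_2)$ is its response to $Sx_1x_2$. Suppose all responses are independent and distributed as in Section 2, with $\mu$ fixed and $\mu(1),\mu(2)>0$.

**Proposition 10.** *There is a constant $m$ such that, with probability tending to $1$, some $L_S$ is universal with a finite-state observer. For any list of $o(q^\delta)$ prompts fixed in advance, with probability tending to $1$ none of them gives such a system.*

*Proof:* Fix a universal partial $(2,2)$-Lag system $U$, identify its alphabet with a subset of $\Sigma$, and let $\ell$ be the total length of its outputs. Each $L_S$ extends $U$ independently with probability $cq^{-\ell}$, for a constant $c>0$. With $m=\ell+1$, all prompts fail with probability at most $\exp(-cq)$. The second assertion follows from Corollary 8 and a union bound. ∎

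The rule counts reported by Schuurmans et al. (2024) give $\ell=2011+2\cdot16=2043$, so $2044$ prompt symbols suffice. For independent random tables, the analogue of their conjecture is therefore false without a system prompt and true with a suitably chosen prompt of constant length. Placing the instructions in the input instead cannot work, however long they are, because Theorem 7 covers every input.

## 7 Related work

The closest work is that of Schuurmans et al. (2024) and Lewandowski et al. (2026), who certify particular models by checking a fixed universal rule set. That method can establish universality, but its failure does not exclude other simulations. Our results do not contradict their findings, since we do not claim that neural networks satisfy our distributional assumptions. They show that random rules and the decoding process alone are insufficient.

Hamkins and Miasnikov (2006) proved that halting on a fixed input is decidable for almost all Turing machines with a one-way tape, because the head typically falls off the tape before a state repeats. Here the system can run forever and reuse its rules, and the input may depend on the whole table. In the opposite direction, Boyer and Theyssier (2009) showed that universality has density one in several families of cellular automata with local symmetries.

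Gravner and Liu (2019) obtained Poisson limits for the periodic solutions of random cellular automata, with periods in a fixed finite range. Our tori are their simple tiles, the parameter $d$ in Lemma 6 extends their difference between assignments and states, and the Poisson step in Proposition 9 follows their reasoning. Lemma 6 goes further by treating neighbourhoods whose size grows with $q$, with no periodicity assumed. McGoff and Pavlov (2016) proved that a random shift of finite type is unlikely to be nonempty without having a periodic point, and obtained a product formula for the probability of emptiness. Their setting has a fixed lattice and a growing window, whereas a Lag system creates new cells as it runs.

The map $F$ is a form of context-dependent Lindenmayer system, for which growth questions are undecidable in general (Vitányi, 1974). It is also a dill map in the sense of Salo and Törmä (2015). Recording bounded context in the letters of a substitution is a standard construction (Queffélec, 1987), which Theorem 3 adapts to unbounded periodic gaps.

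Several other tools are classical. Claim 1 of Theorem 2 uses the one-counter case of the regularity of pushdown reachability (Büchi, 1964). Links are modelled on the bicycles of Chvátal and Reed (1992). The radius in Lemma 6 is chosen by the usual Følner argument, and the count of commuting pairs appears in Erdős and Turán (1968).

## 8 Conclusion

A Lag system needs expanding rules to be universal, yet a positive fraction of randomly placed expanding rules almost always confines it to regular languages. The memory then grows too quickly, and in too many places, for a bounded window to coordinate it. The universal system of Schuurmans et al. (2024) avoids this by expanding only at a single delimiter.

The theorem is asymptotic in the alphabet size, and its constants give no useful bound for present-day vocabularies. It does not cover empty outputs, a fixed alphabet with growing context length, or the case $p=0$, which corresponds to a random cellular automaton. It also leaves open the least prompt length that makes a random table universal with high probability. Our results show only that this length is positive and bounded independently of the alphabet.
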